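# Strict sub-additivity without scaling for minimization problems in $L^1$. Kernels of variable sign

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** — We minimize $\int j(u)-\frac12\iint u(x)u(y)f(x-y)$ among nonnegative functions of given mass on $\mathbb R^N$, under the growth conditions of P. L. Lions. By his theorem, minimizing sequences are compact up to translations exactly when a strict sub-additivity condition holds. We decide this condition for kernels which may change sign and need not be radial or monotone. We assume that they are bounded on one side, and attractive at long range in at least one direction, with a mildly regular tail. For $j(t)=t^m$, $m>2$, the condition holds for every mass if the double integral is positive for one $u\ge0$, and for no mass otherwise. We also treat a wider class of smooth convex $j$, large masses, and some external potentials. Examples show that the assumptions on the sign of the tail and on $j$ near $0$ cannot be dropped.

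**RÉSUMÉ.** — Nous étudions la condition de sous-additivité stricte de P. L. Lions pour des noyaux de signe variable, majorés ou minorés, assez réguliers à l'infini et attractifs à longue portée dans une direction au moins. Pour $j(t)=t^m$, $m>2$, elle a lieu pour toute masse si l'intégrale d'interaction prend une valeur strictement positive, et pour aucune masse sinon. Nous donnons des extensions et des contre-exemples.

*Key-words:* Concentration-compactness, strict sub-additivity, attractive-repulsive kernels, Thomas-Fermi theory.

*AMS Classification:* 49J45, 35A15, 45G10.

## INTRODUCTION

Models of stars, nuclei and swarms lead to the problem

$$I_\lambda=\inf\Big\{\int j(u)\,dx-\frac12\iint u(x)u(y)f(x-y)\,dx\,dy\ \Big/\ u\ge0,\ \int u\,dx=\lambda\Big\}\tag{1}$$

on $\mathbb R^N$, where $j$ is convex and $f$ vanishes at infinity (see [2], [6], [11]). P. L. Lions [12, Theorems II.1 and II.2] proved that all its minimizing sequences are relatively compact up to translations if and only if

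$$I_\lambda<I_\alpha+I_{\lambda-\alpha}\qquad\text{for all }\alpha\in\,]0,\lambda[.\tag{S.2}$$

This condition involves the unknown infimum at every smaller mass. Lions reduced it to $I_\lambda<0$ in two cases, both by scaling: when $j(t)/t^2$ is nonincreasing, and when $f\ge0$ and $|x|^sf(x)$ is nondecreasing along rays for some $s<N$. In his example of two Yukawa potentials with $j(t)=t^m$, this leaves out $m>2$.

The scaling criterion is still the one used in recent work such as [5]. For rapidly decaying kernels, J. Bedrossian [3] noted that he could not verify (S.2), and obtained minima by symmetrization when $f$ is nonnegative, radial and nonincreasing. Further existence results for attractive kernels are in [7], [8], [9]; see the survey [6]. For kernels of variable sign, the closest results known to us concern $j=0$. There, J. A. Cañizo, J. A. Carrillo and F. S. Patacchini [4], and R. Simione, D. Slepčev and I. Topaloglu [14], obtain minimizing measures when the potential $-f$ is not H-stable. That energy is homogeneous, so scaling is again available.

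We treat here the case where neither scaling nor symmetrization applies: *$f$ changes sign and $j$ may be superquadratic*. The kernel is assumed to be attractive at long range in the sense of section I.1. This allows strong repulsion at short and intermediate distances, and tails which are repulsive outside a narrow cone.

If moreover $f$ is bounded on one side, $j$ is suitably smooth, and $j(t)/t^2$ tends to its infimum as $t\to0$, we replace (S.2) by *one explicit condition which does not depend on the mass* (Theorem II.1). For such kernels and every admissible power $j(t)=t^m$, compactness is therefore equivalent to $I_\lambda<0$. The main point is that the Lagrange multiplier cannot vanish.

In section III we drop the assumption on $j$ near $0$. If $f^+$ is integrable, $j$ is superquadratic and $I\not\equiv0$, then (S.2) still holds for all large masses. But the set of masses for which a minimum exists may then fail to be an interval.

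## I. REDUCTION TO THE SIGN OF THE MULTIPLIER

### I.1. General framework.

Let $N\ge1$. We write $B_R$ for the open ball of radius $R$ centered at $0$, and $M^p$ for weak $L^p$, with the convention $M^1=L^1$. Throughout the paper we assume

$$f\text{ is even},\quad f^+\in M^{p}+M^{p_2},\quad f^-\in M^{p_3}+M^{p_4},\tag{2}$$

with $1<p\le p_2<\infty$ and $1\le p_3\le p_4<\infty$. With $q=1+1/p$, we also assume

$$j\in C^1([0,\infty[)\text{ is strictly convex},\quad j(0)=j'(0)=0,\quad \lim_{t\to\infty}j(t)t^{-q}=\infty.\tag{3}$$

We set

$$D(u,v)=\iint u(x)v(y)f(x-y)\,dx\,dy,\qquad \mathscr E(u)=\int j(u)\,dx-\frac12D(u,u),$$

and define $D^\pm$ in the same way from $f^\pm$. The infimum (1) is taken over $K_\lambda=\{u\in L^1\cap L^q\,/\,u\ge0,\ \int u=\lambda\}$, and $I_0=0$.

By (2), $f1_{\{|f|>\delta\}}\in L^1$ for every $\delta>0$, and $f1_{\{f>1\}}\in M^p\cap L^s$ for $1\le s<p$. In particular, $f*u$ is continuous and tends to $0$ at infinity when $u\in L^1\cap L^\infty$.

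A *weight* is a continuous even function $\rho\ge0$ with $\rho(x+y)\le\rho(x)+\rho(y)$. We say that $f$ is *attractive at long range* if one of the following conditions holds, for some constants $c,C,R>0$. Inequalities on $f$ are meant almost everywhere.

**(A.1)** $f^-$ has compact support; $f\ge0$ and $f\not\equiv0$ on some half-space $H=\{x\cdot e>r\}$, with $|e|=1$, $r\ge0$; and $f^+(x)\le C\int_{x+B_R}f^+$ for $|x|>R$.

**(A.2)** For some weight $\rho$, we have $|f|\le Ce^{-\rho}$ for $|x|>R$, and $f\ge ce^{-\rho}$ on a set containing arbitrarily large balls.

**REMARK I.1.** — Condition (A.1) holds if $f$ is positive, radial and nonincreasing outside some ball. It also holds if $f$ has compact support and is nonnegative, but not identically zero, outside some ball centered at $0$. Condition (A.2) holds if

$$f(x)=e^{-a|x|}|x|^{-s}\big(\Omega(x/|x|)+o(1)\big)\quad\text{as }|x|\to\infty,$$

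where $a,s\ge0$ and $\Omega$ is continuous and *positive at one point*. One takes $\rho=a|x|+s\log(1+|x|)$. This includes dipolar tails.

### I.2. The sub-additivity condition.

We use the following result of Lions [12, Theorem II.2].

**THEOREM (Lions).** — *Under (2) and (3), all minimizing sequences of $I_\lambda$ are relatively compact in $L^1$ up to translations if and only if (S.2) holds. In that case they are relatively compact in $L^1\cap L^q$ up to translations, and $I_\lambda$ is attained.*

The next lemma is essentially contained in [12].

**LEMMA I.1.** — *The function $I$ is finite, nonpositive, sub-additive, nonincreasing and continuous on $[0,\infty[$, and $I_\lambda/\lambda\to0$ as $\lambda\to0$.*

*Proof.* We use three constructions.

(a) If $u$ has finite energy, then $\mathscr E(\min(u,n)1_{B_n})\to\mathscr E(u)$, by monotone convergence in $\int j$, $D^+$ and $D^-$.

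(b) If $u,v$ are bounded with compact support, then $\mathscr E(u+v(\cdot-z))\to\mathscr E(u)+\mathscr E(v)$ as $|z|\to\infty$.

(c) If $B$ is a ball of volume $\lambda/\varepsilon$, then $\mathscr E(\varepsilon1_B)\to0$ as $\varepsilon\to0$.

They give $I\le0$ and sub-additivity, hence monotonicity.

Next, the convolution inequality [12, (13)], applied to $f1_{\{f>1\}}$, gives $D^+(u,u)\le C\lambda^{2-q}\|u\|_q^q+\lambda^2$ on $K_\lambda$. Since $t^q\le\eta j(t)+C_\eta t$ for every $\eta>0$, we obtain for $\lambda\le\Lambda$

$$D^+(u,u)\le\int j(u)+C_\Lambda\lambda^{3-q}.$$

Thus $I_\lambda\ge-C_\Lambda\lambda^{3-q}$, where $3-q>1$, and $D^+$ is bounded along minimizing sequences. For $0<\theta<1$ we have $\mathscr E(\theta u)\le\mathscr E(u)+\frac12(1-\theta^2)D^+(u,u)$. Hence $0\le I_{\theta\lambda}-I_\lambda\le C_\Lambda(1-\theta)$. ■

We call $u$ a *component of $\lambda$* if it is a minimum of $I_\beta$ for some $\beta\in\,]0,\lambda]$ such that $I_\lambda=I_\beta+I_{\lambda-\beta}$. Such splittings are familiar from the generalized minimizers of [10].

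**LEMMA I.2.** — *If $I_\lambda<0$, then $\lambda$ has a component whose mass satisfies (S.2).*

*Proof.* Consider the $\beta\in\,]0,\lambda]$ such that $I_\lambda=I_\beta+I_{\lambda-\beta}$ and $I_\beta/\beta\le I_\lambda/\lambda$. This set contains $\lambda$, and by Lemma I.1 it has a least element $\beta$.

Suppose that $I_\beta=I_\alpha+I_{\beta-\alpha}$ with $0<\alpha<\beta$. Exchanging $\alpha$ and $\beta-\alpha$ if necessary, we have $I_\alpha/\alpha\le I_\beta/\beta$. Moreover

$$I_\lambda=I_\alpha+I_{\beta-\alpha}+I_{\lambda-\beta}\ge I_\alpha+I_{\lambda-\alpha}\ge I_\lambda,$$

which contradicts the choice of $\beta$. So (S.2) holds at $\beta$, and Lions' theorem provides a minimum. ■

### I.3. The Euler equation and the binding lemma.

That a positive multiplier forces compact support is classical (see [2]). We need this fact without any information on $f$ beyond (2).

**LEMMA I.3.** — *Every minimum $u$ of $I_\lambda$ is bounded and continuous, and there is $\mu\ge0$ such that*

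$$j'(u)=(f*u-\mu)^+.\tag{4}$$

*If $\mu>0$, then $u$ has compact support. Moreover,*

$$\mathscr E\big((1+\varepsilon/\lambda)u\big)=\mathscr E(u)-\mu\varepsilon+o(\varepsilon)\quad\text{as }\varepsilon\to0.\tag{5}$$

*Proof.* Let $h$ be bounded, with integral $0$, vanishing outside $B_n\cap\{u\le n\}$, and nonnegative on $\{u<1/n\}$. Then $u+th\in K_\lambda$ for small $t>0$, so $\int(j'(u)-f*u)h\ge0$. Hence $j'(u)-f*u$ equals a constant $-\mu$ on $\{u>0\}$ and is at least $-\mu$ elsewhere. This is (4), with $\mu\in\mathbb R$.

Put $g=f1_{\{f>1\}}$. Then $j'(u)\le g*u+\lambda+|\mu|$, and $j'(t)\ge t^{1/p}$ for large $t$. Thus $u\le(2g*u)^p$ wherever $u$ exceeds some constant. Choose $s\in\,]1,p[$ with $p/s-1<(p-1)/(p+1)$.

Suppose $u\in L^r$ with $y=1-1/r\ge1/(p+1)$, as is the case for $r=q$. If $y\ge1/s$, Hölder's inequality shows that $g*u$ is bounded. Otherwise Young's inequality lets us replace $y$ by $1-p/s+py$, which exceeds $y$ by at least a fixed positive amount. After finitely many steps, $u$ is bounded.

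Now $f*u$ is continuous and tends to $0$ at infinity. So (4) gives the continuity of $u$, the inequality $\mu\ge0$ (since $u\in L^1$), and the claim on the support. Finally, (5) follows from $\int u\,(j'(u)-f*u)=-\mu\lambda$. ■

**LEMMA I.4.** — *Let $f$ be attractive at long range, and let $u,v\ge0$ be bounded, nonzero and compactly supported. Then for some $z$ the supports of $u$ and $v_z=v(\cdot-z)$ are disjoint and $D(u,v_z)>0$. In particular, $\mathscr E(u+v_z)<\mathscr E(u)+\mathscr E(v)$.*

*Proof.* We have $D(u,v_z)=\iint u(x)v(y)f(z+y-x)\,dx\,dy$.

Under (A.2), choose points $z_n$ such that

$$|z_n|\to\infty,\qquad f\ge ce^{-\rho}\ \text{ on }z_n+B_{n+1}.\tag{6}$$

Since $|\rho(x)-\rho(y)|\le\rho(x-y)$, there is $c'>0$ such that

$$D(u,v_{z_n})\ge c'e^{-\rho(z_n)}\quad\text{for large }n.\tag{7}$$

Under (A.1), translate $u$ and $v$ so that both supports contain $0$, with $\operatorname{Supp}u\subset\{x\cdot e\le0\}$ and $\operatorname{Supp}v\subset\{x\cdot e\ge0\}$. For $z\in H$ the supports of $u$ and $v_z$ are disjoint, and $z+y-x\in H$ in the integral above. Therefore

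$$\int_HD(u,v_z)\,dz=\iint u(x)v(y)\Big(\int_{H+y-x}f\Big)dx\,dy>0,$$

because the inner integral is nonnegative, and positive for $x,y$ near $0$. ■

## II. STRICT SUB-ADDITIVITY FOR ALL MASSES

### II.1. Main result.

We assume in this section

$$\begin{cases}j\in C^2(]0,\infty[),\qquad tj''(t)\le Cj'(t)\ \text{ for small }t,\\[2pt] j(t)/t^2\to\kappa\in[0,\infty[\ \text{ as }t\to0,\qquad j(t)\ge\kappa t^2\ \text{ for all }t.\end{cases}\tag{8}$$

Every finite sum of powers $t^m$, $m\ge2$, with positive coefficients satisfies (8). We define

$$\gamma=\sup\Big\{\frac12D(w,w)-\kappa\int w^2\ \Big/\ w\in K_1\text{ bounded with compact support}\Big\}.$$

**THEOREM II.1.** — *Assume (2), (3), (8), and let $f$ be attractive at long range. If $\kappa=0$, assume also that $f$ is bounded above or bounded below.*

1) *If $\gamma>0$, then $I_\lambda<0$ and (S.2) holds for every $\lambda>0$. Every minimizing sequence is relatively compact in $L^1\cap L^q$ up to translations, and $I_\lambda$ is attained. Every minimum is continuous with compact support.*

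2) *If $\gamma\le0$, then $I_\lambda=0$ and (S.2) fails for every $\lambda>0$. If moreover $\kappa=0$, there is no minimum.*

**REMARK II.1.** — For $\kappa=0$, the condition $\gamma>0$ says that $D(w,w)>0$ for one $w\ge0$. This is the instability condition of [4], tested on bounded densities, and it involves neither $j$ nor $\lambda$. For any $\kappa$, it holds if $f\in L^1$ and $\int f>2\kappa$: take $w=1_{B_R}/|B_R|$ with $R$ large.

**REMARK II.2.** — We claim nothing for purely oscillating tails such as $|x|^{-s}\cos|x|$, nor, when $\kappa=0$, for kernels unbounded on both sides.

**COROLLARY II.1.** — *Let $f$ satisfy (2), be attractive at long range, and be bounded above or below. Let $j(t)=t^m$ with any $m>q$. Then all minimizing sequences of $I_\lambda$ are relatively compact in $L^1$ up to translations if and only if $I_\lambda<0$.*

*Proof.* Since $I\le0$, (S.2) implies $I_\lambda<0$. For $m>2$ the converse is Theorem II.1. For $m\le2$ it is Lions' argument: multiplying by $\lambda/\alpha$ gives $I_\alpha\ge(\alpha/\lambda)^2I_\lambda$ for $0<\alpha<\lambda$, and so $I_\alpha+I_{\lambda-\alpha}>I_\lambda$. ■

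*Example.* — The Thomas-Fermi problem of [12, section II.3] is

$$N=3,\qquad f(x)=\frac{Ae^{-a|x|}-Be^{-b|x|}}{|x|},\qquad j(t)=t^m,$$

with $A,B,a,b>0$. Let $m>2$, and let $a<b$, so that the tail is attractive. Then *(S.2) holds for every mass if $Ab^2>Ba^2$, and otherwise there is no minimum for any mass.*

Indeed, $f$ is bounded on one side and satisfies (A.2). In the first case $\int f>0$. In the second case $A<B$, and

$$\hat f(\xi)=4\pi\,\frac{(A-B)|\xi|^2+Ab^2-Ba^2}{(|\xi|^2+a^2)(|\xi|^2+b^2)}\le0,$$

so that $\gamma\le0$.

### II.2. Proof of Theorem II.1.

If $\gamma\le0$, truncation gives $\frac12D(u,u)\le\kappa\int u^2$ for every $u$ of finite energy. Thus $\mathscr E(u)\ge0$, with strict inequality if $\kappa=0$ and $u\ne0$. This proves 2). Part 1) rests on the following lemma.

**LEMMA II.1.** — *Under the assumptions of Theorem II.1, if $\gamma>0$, then every minimum has a multiplier $\mu>0$.*

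We first deduce the theorem. For $w\in K_1$ bounded with compact support, $\varepsilon^{-2}\mathscr E(\varepsilon w)$ tends to $\kappa\int w^2-\frac12D(w,w)$. Hence

$$\limsup_{\varepsilon\to0}\ \varepsilon^{-2}I_\varepsilon\le-\gamma,\tag{9}$$

and by monotonicity $I$ is negative on $]0,\infty[$.

Let $0<\alpha<\lambda$. By Lemma I.2, $\alpha$ and $\lambda-\alpha$ have components, of masses $\beta$ and $\beta'$. They have compact support by Lemmas II.1 and I.3. Lemma I.4 gives $I_{\beta+\beta'}<I_\beta+I_{\beta'}$, and therefore

$$I_\lambda\le I_{\beta+\beta'}+I_{\alpha-\beta}+I_{\lambda-\alpha-\beta'}<I_\alpha+I_{\lambda-\alpha}.$$

The other assertions follow from Lions' theorem and Lemma I.3.

The idea behind Lemma II.1 is as follows. If $\mu=0$, removing a mass $\varepsilon$ from a minimum costs only $O(\varepsilon^2)$. By (9), this mass gains about $\gamma\varepsilon^2$ when reassembled far away. The cost is smaller when the removal is spread over a long tail, so the minimum must decay very fast. The long-range attraction forbids such decay.

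For the proof, let $u$ be a minimum of $I_\lambda$ with $\mu=0$, and let $S=\{u>0\}$. Constants may depend on $u$. By (8) and the inequality $j'(t)\le j(2t)/t$, we have

$$tj''(t)\le Cj'(t),\qquad j'(t)\le Ct\qquad\text{for }0<t\le\|u\|_\infty.\tag{10}$$

Equation (4) then gives

$$j'(u)+f^-*u=f^+*u\ \text{ on }S,\qquad f^+*u\le f^-*u+Cu\ \text{ on }\mathbb R^N.\tag{11}$$

*Step 1: The cost of removing mass.* We claim that, for every bounded measurable $\chi\ge0$ with $\int\chi u>0$,

$$\gamma\Big(\int\chi u\Big)^2\le C\int\chi^2u\,j'(u)+\frac12D^-(\chi u,\chi u),\tag{12}$$

where $C$ does not depend on $\chi$.

Let $w=\chi u$ and $0<t\le1/(2\|\chi\|_\infty)$. Since $D(u,w)=\int wj'(u)$,

$$\mathscr E(u-tw)-\mathscr E(u)=\int\big[j(u-tw)-j(u)+twj'(u)\big]-\frac{t^2}2D(w,w).$$

By (10), $j''\le Cj'(u)/u$ on the interval $[u/2,u]$. So the bracket is at most $Ct^2\chi^2uj'(u)$.

On the other hand, sub-additivity gives $\mathscr E(u)\le\mathscr E(u-tw)+I_{t\int w}$. We divide by $t^2$, let $t\to0$, and use (9) to obtain (12). In particular, $\gamma<\infty$.

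*Step 2: The set $S$ has finite measure.* Let $S_n=\{u>1/n\}$, and take $\chi u=1_{S_n}$ in (12). Since $f^-\le\gamma+f^-1_{\{f^->\gamma\}}$, where the last function is integrable, we find

$$\gamma|S_n|^2\le C|S_n|+\frac\gamma2|S_n|^2.$$

Hence $|S|<\infty$.

*Step 3: If $\kappa=0$, then $f^+$ is bounded.* We need only consider the case where $f^-$ is bounded. Let $x_0$ be a Lebesgue point of $f$ and $\varphi=1_{B_\delta}/|B_\delta|$. Use $w=\frac12(\varphi+\varphi(\cdot-x_0))$ in the definition of $\gamma$, and let $\delta\to0$. This gives $f(x_0)\le4\gamma+\|f^-\|_\infty$.

*Step 4: Decay of $u$.* Under (A.2), let $\rho$ be the given weight. Under (A.1), let $\rho(x)=\tau|x|$ with an arbitrary $\tau>0$. We claim that

$$\int e^{\rho}u\,dx<\infty.\tag{13}$$

Put $\Psi=e^{-\rho}*u>0$ and $g=f^+1_{B_R}$. Then

$$f^+*u\le g*u+C\Psi.\tag{14}$$

Under (A.2) this is immediate. Under (A.1), we use (11) and the fact that $f^-$ is integrable with compact support. For some $R'$,

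$$(f^+-g)*u\le C\,1_{B_R}*f^+*u\le C\,1_{B_R}*(f^-*u+Cu)\le C\,1_{B_{R'}}*u\le C\Psi .$$

We next show that there is a nonnegative $h\in L^1$ with

$$u\le C1_S\,(g*u)+h\Psi.\tag{15}$$

If $\kappa>0$, then $\kappa u\le j'(u)\le f^+*u$. So (14) and Step 2 give (15) with $h=C1_S$.

If $\kappa=0$, then $g\le Ce^{-\rho}$ by Step 3, and so $f^+*u\le C\Psi$. The inequality $2\chi(x)\chi(y)\le\chi(x)^2+\chi(y)^2$ gives $D^-(\chi u,\chi u)\le\int\chi^2u\,(f^-*u)$. Thus (12) and the equality in (11) yield

$$\gamma\Big(\int\chi u\Big)^2\le C\int\chi^2u\,(f^+*u)\le C\int\chi^2u\,\Psi.$$

For $\chi=\Psi^{-1}1_{\{\Psi>1/n\}}$, the last integral equals $\int\chi u$. Hence $\int\chi u\le C/\gamma$ for all $n$. So $h=u/\Psi$ is integrable, and (15) holds again.

We conclude with truncated weights, in the manner of Agmon [1]. Let $W=\min(e^\rho,T)$ and $X=\int Wu<\infty$. Since $W(x)\le e^{\rho(x-y)}W(y)$, we have, with $C$ independent of $T$,

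$$W\Psi\le X,\qquad W\,(g*u)\le C\,g*(Wu).$$

Fix $s\in\,]1,p[$, so that $g\in L^s$. Multiply (15) by $W$ and integrate outside $B_n$. The inequalities of Hölder and Young give

$$X\le\int_{B_n}e^\rho u+X\Big(C\|g\|_s\,|S\setminus B_n|^{1-1/s}+\int_{|x|\ge n}h\Big).$$

Choose $n$, independently of $T$, so that the parenthesis is at most $1/2$. Letting $T\to\infty$ proves (13).

*Step 5: Conclusion.* Assume (A.1). By Step 4, $\int e^{\tau x\cdot e}u$ is finite and positive for every $\tau>0$. Multiply the inequality in (11) by $e^{\tau x\cdot e}$, integrate, and divide by this number:

$$\int f^+e^{\tau x\cdot e}\,dx\le\int f^-e^{\tau x\cdot e}\,dx+C\le\|f^-\|_1e^{\tau r}+C.$$

Here $C$ does not depend on $\tau$. But $f^+\not\equiv0$ on $\{x\cdot e>r+\delta\}$ for some $\delta>0$. So the left side grows at least like $e^{\tau(r+\delta)}$, a contradiction.

Assume (A.2), and let $F=f*1_{B_1}$. Then $|F|\le Ce^{-\rho}$ on $\mathbb R^N$. With $z_n$ as in (6), we also have $F\ge c'e^{-\rho}$ on $z_n+B_n$. Therefore

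$$e^{\rho(z_n)}(F*u)(z_n)\ge c'\int_{B_n}e^{-\rho}u-C\int_{|y|\ge n}e^\rho u,$$

and by (13) the right side has a positive limit. On the other hand, (11) and (13) give

$$e^{\rho(z_n)}(F*u)(z_n)=e^{\rho(z_n)}\int_{z_n+B_1}f*u\le C\int_{z_n+B_1}e^\rho u\longrightarrow0.$$

This contradiction proves Lemma II.1 and the theorem. ■

### II.3. Translation-dependent problems.

Let $V$ be continuous and tend to $0$ at infinity. Set $\mathscr E_V(u)=\mathscr E(u)+\int Vu$ and $J_\lambda=\inf_{K_\lambda}\mathscr E_V$, with $J_0=0$.

We use [12, Theorem II.3], which, as stated in section II.4 there, also holds for kernels of variable sign. It says that all minimizing sequences of $J_\lambda$ are relatively compact in $L^1$ if and only if

$$J_\lambda<J_\alpha+I_{\lambda-\alpha}\qquad\text{for all }\alpha\in[0,\lambda[,\tag{S.1}$$

and that a minimum then exists. The reduction of (S.1) to a single inequality in [12, Corollary II.2] requires $j(t)/t^2$ to be nonincreasing.

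**THEOREM II.2.** — *Let the assumptions of Theorem II.1 hold, with $\gamma>0$. Assume either that $V\le0$, or that (A.2) holds and $V^+=o(e^{-\rho})$ at infinity. Then (S.1) is equivalent to $J_\lambda<I_\lambda$. If $V\le0$ and $V\not\equiv0$, it holds for every $\lambda>0$.*

*Proof.* Since $V$ is bounded and vanishes at infinity, the proofs of section I carry over. They show that $J$ is continuous, that $J_\lambda\le J_\alpha+I_{\lambda-\alpha}$, and that Lemma I.3 holds for $\mathscr E_V$, with $f*u-V$ in place of $f*u$.

The inequality $J_\lambda<I_\lambda$ is the case $\alpha=0$ of (S.1). Suppose that it holds and that (S.1) fails. Let $\alpha\in\,]0,\lambda[$ be the least mass with $J_\lambda=J_\alpha+I_{\lambda-\alpha}$. By sub-additivity of $I$ and minimality of $\alpha$, (S.1) holds at $\alpha$. So $J_\alpha$ has a minimum $u$, with multiplier $\mu_u$.

Let $v$ be a component of $\lambda-\alpha$, with mass $\beta$ and multiplier $\mu_v>0$. By (5), for small $\varepsilon>0$,

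$$J_\lambda\le\mathscr E_V\big((1-\varepsilon/\alpha)u\big)+\mathscr E\big((1+\varepsilon/\beta)v\big)+I_{\lambda-\alpha-\beta}=J_\lambda+(\mu_u-\mu_v)\varepsilon+o(\varepsilon).$$

Thus $\mu_u\ge\mu_v>0$, and both functions have compact support.

There is now a translate $v_z$, with support disjoint from that of $u$, such that $\int Vv_z<D(u,v_z)$. This follows from Lemma I.4 if $V\le0$, and from (7) in the other case. Then

$$J_\lambda\le\mathscr E_V(u+v_z)+I_{\lambda-\alpha-\beta}<J_\alpha+I_\beta+I_{\lambda-\alpha-\beta}=J_\lambda,$$

which is absurd.

Finally, if $V\le0$ and $V\not\equiv0$, a suitable translate of a minimum of $I_\lambda$ shows that $J_\lambda<I_\lambda$. ■

## III. LARGE MASSES AND COUNTER-EXAMPLES

### III.1. Large masses.

Here we assume neither (8) nor any bound on $f$.

**THEOREM III.1.** — *Assume (2), (3), and let $f$ be attractive at long range. Assume that $f^+\in L^1$, that $j(t)/t^2\to\infty$ as $t\to\infty$, and that $I_{\lambda_0}<0$ for some $\lambda_0$. Then (S.2) holds for all sufficiently large $\lambda$.*

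*Proof. Step 1: A bound on the density.* Choose $L>0$ with $j(t)\ge\|f^+\|_1t^2$ for $t\ge L$. For $u$ of finite energy, let $v=\min(u,L)$ and $w=u-v$. By convexity, $j(u)-j(v)\ge wj(u)/u$ where $w>0$. Hence

$$D^+(v,w)+\frac12D^+(w,w)\le\|f^+\|_1\int uw\le\int\big(j(u)-j(v)\big),$$

and so $\mathscr E(v)\le\mathscr E(u)$. Constructions (a)–(c) of Lemma I.1 restore the lost mass. Thus $I_\lambda$ may be computed among functions bounded by $L$.

*Step 2: The slope of $I$.* Let $\omega$ be the modulus of continuity of $j'$ on $[0,2L]$. Let $\lambda>\lambda_0$ and $\theta=\lambda_0/\lambda$. Take $u\in K_\lambda$ with $u\le L$ and $\mathscr E(u)\le I_\lambda+\eta<0$, and set $G(t)=\mathscr E(tu)$. Since $D(u,u)>0$,

$$G'(t')\le G'(t)+\lambda\,\omega(2L\theta)\qquad\text{for }1-\theta\le t\le t'\le1+\theta.$$

Also $G(1-\theta)\ge I_{\lambda-\lambda_0}\ge I_\lambda-I_{\lambda_0}$. So $G'(t)\le\lambda(I_{\lambda_0}+\eta)/\lambda_0$ for some $t\in[1-\theta,1]$.

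For $0<\varepsilon\le\lambda_0$, we integrate $G'$ over $[1,1+\varepsilon/\lambda]$ and let $\eta\to0$:

$$I_{\lambda+\varepsilon}\le I_\lambda+\varepsilon\big(I_{\lambda_0}/\lambda_0+\omega(2L\lambda_0/\lambda)\big).$$

Consequently there are $\sigma>0$ and $\lambda_1$ such that, for $\lambda>\lambda_1$ and small $\varepsilon>0$,

$$I_{\lambda-\varepsilon}\ge I_\lambda+\sigma\varepsilon.\tag{16}$$

*Step 3: Conclusion.* Suppose $\lambda>\lambda_1$ and $I_\lambda=I_\alpha+I_{\lambda-\alpha}$ with $0<\alpha<\lambda$. Both terms are negative, for otherwise $I$ would be constant just to the left of $\lambda$, against (16). So $\alpha$ and $\lambda-\alpha$ have components, and these are also components of $\lambda$.

If $u$ is one of them, with mass $\beta$ and multiplier $\mu$, then by (5)

$$I_{\lambda-\varepsilon}\le\mathscr E\big((1-\varepsilon/\beta)u\big)+I_{\lambda-\beta}=I_\lambda+\mu\varepsilon+o(\varepsilon).$$

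Thus $\mu\ge\sigma$, and both components have compact support. As in section II.2, Lemma I.4 gives $I_\lambda<I_\alpha+I_{\lambda-\alpha}$, a contradiction. ■

### III.2. Two counter-examples.

The first example shows that any nonpositive tail, however small, can defeat Theorems II.1 and III.1. The effect is similar to the fission caused by Coulomb repulsion in [13].

**EXAMPLE III.1.** — Let $j(t)=t^m$ with $m>2$. Let $\nu$ balls of radius $1/2$ cover $B_1$. Take $f=1$ on $B_1$, $f=-(\nu+1)$ for $1\le|x|\le5$, and any $f\le0$ compatible with (2) for $|x|>5$. Then $\gamma>0$, but *(S.2) fails for all large $\lambda$. If the tail is negative, there is no minimum for large $\lambda$.*

By Lions' theorem, we may assume that $I_\lambda$ has a minimum $u$. Let $z$ maximize $\int_{z+B_{1/2}}u$, and call $Q$ the maximum. For $3/2<|x-z|<9/2$ we have $f*u(x)\le\nu Q-(\nu+1)Q<0$, so $u(x)=0$ by (4).

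Put $w=u1_{z+B_{3/2}}$ and $v=u-w$. If $v=0$, Jensen's inequality gives $\mathscr E(u)\ge|B_{3/2}|^{1-m}\lambda^m-\lambda^2/2$, which is positive for large $\lambda$. So $v\ne0$. Since $D(w,v)\le0$, we get, with $\alpha=\int w$,

$$I_\lambda\ge\mathscr E(w)+\mathscr E(v)\ge I_\alpha+I_{\lambda-\alpha}.$$

If the tail is negative, the first inequality is strict, which contradicts sub-additivity. ■

In particular, fix $m>2$ and a tail $|x|^{-s}\Omega(x/|x|)$ on $\{|x|>5\}$, with $s>0$ and $\Omega$ even and continuous. The conclusion of Corollary II.1 holds for every bounded even extension of this tail *if and only if $\Omega$ is positive somewhere*.

The second example concerns $j(t)=t^{m_1}+t^{m_2}$, with $1<m_1<m_2$. If $m_2\le2$, Lions' scaling argument applies. If $m_1\ge2$, then (8) holds. In the remaining case, (S.2) is not equivalent to $I_\lambda<0$.

**EXAMPLE III.2.** — *Let $1<m_1<2<m_2$. There are a bounded, radial, compactly supported kernel satisfying (A.1) and a mass $\lambda$ such that $I_\lambda$ is negative and is not attained.* By Lemma I.2 and Theorem III.1, (S.2) holds at some smaller mass and at all large masses. So the masses which admit a minimum do not form an interval.

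The function $j(t)/t^2$ decreases and then increases, with its minimum at some $t_0>0$. Choose $c$ slightly above the minimum value, so that

$$\{t>0\,/\,j(t)\le ct^2\}=[t_-,t_+],\qquad t_+<2t_-.$$

Fix $\lambda\in\,]t_+,2t_-[$. Let $d$ be the diameter of a ball $B$ of volume $1$, and for large $n$ set

$$f_n=2c\,1_{\{|x|\le d\}}-n\,1_{\{d<|x|\le5d\}}+\tfrac1n\,1_{\{5d<|x|<6d\}}.$$

Below, $\mathscr E$, $D$ and $I$ refer to $f_n$. We have $I_\lambda\le\mathscr E(t_01_B)=j(t_0)-ct_0^2<0$.

Suppose that a minimum $u_n$ exists for infinitely many $n$. From (4) and $\mathscr E(u_n)\le0$ we get

$$m_1u_n^{m_1-1}\le2c\,1_{B_{6d}}*u_n,\qquad \iint_{d<|x-y|\le5d}u_n(x)u_n(y)\le\frac{2c\lambda^2}n.\tag{17}$$

In particular, $(u_n)$ is bounded in $L^\infty$.

*Claim. If $\int_{y_n+B_{d/4}}u_n$ stays away from $0$, then along a subsequence there are $z_n$ with $|z_n-y_n|\le d/4$ such that the masses of $u_n$ in $z_n+B_{2d}$ and in $z_n+B_{5d}$ tend to the same limit $\beta\in[t_-,t_+]$.*

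Let $v$ be a weak-$*$ limit of $u_n(\cdot+y_n)$. Choose $x_0\in\operatorname{Supp}v$ with $|x_0|\le d/4$, and put $z_n=y_n+x_0$. By (17), no two points of $\operatorname{Supp}v$ are at a distance in $]d,5d[$. So $\Gamma=\operatorname{Supp}v\cap(x_0+B_{5d})$ lies within distance $d$ of $x_0$, and hence has diameter at most $d$. The isodiametric inequality gives $|\Gamma|\le1$. Both masses tend to $\beta=\int_\Gamma v>0$.

Set $w_n=u_n1_{z_n+B_{2d}}$ and $r_n=u_n-w_n$. Since $I$ is nonincreasing, $\mathscr E(r_n)\ge\mathscr E(u_n)$. Therefore

$$\int j(w_n)-c\Big(\int w_n\Big)^2\le\mathscr E(w_n)\le D(w_n,r_n)\le2c\lambda\int_{z_n+B_{3d}}r_n+\frac{\lambda^2}n\longrightarrow0.$$

Jensen's inequality and lower semicontinuity give $j(\beta)\le\int_\Gamma j(v)\le c\beta^2$. The claim is proved.

If $\sup_y\int_{y+B_{d/4}}u_n\to0$, put $r_n=u_n$, $z_n=0$ and $\beta=0$. Otherwise take $r_n$, $z_n$ and $\beta$ from the claim. In both cases

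$$\sup_y\int_{y+B_R}r_n\to0\qquad\text{for every }R.\tag{18}$$

Indeed, it suffices to consider $R=d/4$. If (18) failed, a second use of the claim would give centers $z_n'$ with $|z_n'-z_n|>4d$ for large $n$. This would force $\lambda\ge2t_-$.

Outside $z_n+B_{8d}$, (17) gives $r_n\le C(1_{B_{6d}}*r_n)^k$, where $k=1/(m_1-1)>1$. So by (18)

$$\int r_n\le\int_{z_n+B_{8d}}r_n+C\lambda\,\|1_{B_{6d}}*r_n\|_\infty^{k-1}\longrightarrow0.$$

Thus $\lambda=\beta\le t_+$, a contradiction. Hence $f_n$ has the stated properties for every large $n$. ■
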